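\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\A}{\mathscr{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Dimension-Free Convergence of Iterative Hard Thresholding\\
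for Minimum $n$-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor of low $n$-rank can be sought from linear measurements by alternating a gradient step with a weighted average of the truncated singular value decompositions of its $N$ unfoldings. Zhang, Yang and Huang introduced this algorithm and stated that it converges with rate $\frac12$ under a restricted isometry condition that tightens as the dimensions grow. In this paper, we prove global linear convergence and stability to noise under conditions that do not depend on the dimensions or the ranks. For all positive weights, we determine the exact range of admissible step-sizes, the exact worst-case rate as the isometry constant tends to zero, and the order of the largest admissible isometry constant. For equal weights the range is $0<\tau<1+\frac1N$, and for even $N$ the rate is $\max\{1-\tau,\frac12,\tau-\frac1N\}$. Our guarantee also covers operators for which no single unfolding can be recovered as a low-rank matrix. The examples that prove optimality show that the original theorem is false as stated.

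\medskip\noindent
\emph{Keywords:} iterative hard thresholding; low-$n$-rank tensor recovery; restricted isometry constant; worst-case convergence rate.
\end{abstract}

\section{Introduction}

Iterative hard thresholding (IHT) recovers a low-rank matrix from linear measurements by following each gradient step with a truncated singular value decomposition (SVD). It converges linearly once a restricted isometry constant (RIC) of the measurement operator is below an absolute constant \citep{jmd10,gm11}. The analysis rests on the fact that the difference between an iterate and the solution has low rank.

For tensors, the corresponding model is the minimum $n$-rank approximation (MnRA) problem
\begin{equation}\label{mnra}
\min_{\X\in\mathbb R^{n_1\times\cdots\times n_N}}\ \|\A(\X)-\bm b\|_2^2
\quad\text{s.t.}\quad \rank(\X_{<i>})\le r_i\ \ \forall i,
\end{equation}
where $\A$ is linear with values in $\mathbb R^p$ and $\X_{<i>}$ is the mode-$i$ unfolding. \citet{zyh} proposed to take a gradient step of size $\tau$, truncate every unfolding, and average the results with weights $w_i$. Let $\delta_s$ be the largest RIC of the $N$ unfoldings at the ranks $sr_i$, and let $J=\max_i\lceil n_i/r_i\rceil$. Their main theorem (Theorem 4.1 there) asserts that every iteration halves the error if
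\begin{equation}\label{old}
\frac34<\tau<\frac54,\qquad
\delta_3<\frac{\frac14-|1-\tau|}{\tau(1+\lceil\log_2J\rceil)} .
\end{equation}
The dimensions enter because an average of truncations need not have low rank in any mode, so that the error is cut into $J$ orthogonal pieces of low rank. Their inequality (4.7) charges a factor $\lceil\log_2J\rceil$ for summing the norms of these pieces, where the correct factor is $\sqrt J$. With that correction, the hypothesis can hold only if $p\ge\frac{15}{16}\prod_in_i$ (see Section~\ref{sec:impl}).

Later guarantees concern other algorithms. \citet{rss17} threshold by the higher-order SVD and prove convergence under an additional assumption on the iterates. \citet{gf17} and \citet{cry19} truncate the modes one after another and obtain global guarantees. Gradient and Riemannian methods with spectral initialization need only about $n^{N/2}$ Gaussian measurements when all $n_i=n$ and the ranks and the condition number are bounded \citep{hwz22,tong22,lz24}. All these methods keep their iterates at low $n$-rank, and their analyses do not apply to the averaged scheme. To our knowledge, \eqref{old} has remained the only recovery condition stated for it.

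In this paper, we analyse the algorithm of \citet{zyh} without modifying it. Put
\begin{equation}\label{taustar}
\tau_*=\Big(\sum_{i=1}^N\frac{w_i}{1+w_i}\Big)^{-1}.
\end{equation}
We prove that the algorithm converges linearly from every starting point whenever
\[
0<\tau<\tau_*,\qquad \delta_2\le c\,\tau(\tau_*-\tau).
\]
Here $c>0$ depends only on $\max_iw_i$, and can be taken absolute when no weight exceeds $\frac12$. Compared with \eqref{old}, the dimensions have disappeared and the order of the RIC is $2r_i$ instead of $3r_i$. The range of $\tau$ is exact, and $c$ cannot exceed $4$. We also find the exact worst-case rate $\rho_*$ in the limit $\delta_2\to0$. For $\tau=\frac12$ we show that $\delta_3\le\frac18$ suffices for all orders, weights, sizes and ranks. Finally, we replace the RIC by a weaker quantity, which can be small even when $\A$ annihilates a rank-one matrix in every unfolding.

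The conclusion of \citet{zyh} cannot be kept as it stands. We give operators satisfying \eqref{old} for which the iteration started at zero has rate no better than $\frac23$ (with $N=3$, $\tau=1$), and others for which it is unbounded (with $N\ge5$). Our results give recovery from $O(rn^{N-1})$ Gaussian measurements. This is more than the initialized methods above require, but we prove that it is optimal for the averaged scheme at any fixed rate, over all operators.

Section 2 fixes notation, and Section 3 describes the algorithm and the constants that govern it. The convergence theorems are proved in Section 4. Section 5 discusses the step-size and the number of measurements, Section 6 contains the examples and the optimality theorem, and Section 7 concludes.

\section{Preliminary knowledge}

We use the tensor terminology of \citet{kb09}. Throughout, $N\ge3$, $\mathbb T=\mathbb R^{n_1\times\cdots\times n_N}$, and $\|\cdot\|$ is the Euclidean (Frobenius) norm of a vector or tensor and the operator norm of a linear map. For $\bm r=(r_1,\dots,r_N)$, we call $\X$ an $\bm r$-rank tensor if $\rank(\X_{<i>})\le r_i$ for all $i$. The weights $w_i$ are positive with sum $1$. Their extreme values are $w_{\min}$ and $w_{\max}$, and $w_S=\sum_{i\in S}w_i$ for $S\subseteq\{1,\dots,N\}$.

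A \emph{mode-$i$ projector} is a map $P\Z=\Z\times_i\Pi$, where $\Pi$ is an orthogonal projection matrix. The rank of $\Pi$ is the \emph{width} of $P$. Projectors of different modes commute. A mode projector multiplies each unfolding, on the left or on the right, by an orthogonal projection, and so increases none of its singular values.

Let $H_i(\Z)$ be the tensor obtained by truncating an SVD of $\Z_{<i>}$ to $r_i$ terms, with ties broken arbitrarily. We use the norms
\[
\|\Z\|_{(i)}=\|H_i(\Z)\|,\qquad
\|\Z\|_w=\Big(\sum_iw_i\|\Z\|_{(i)}^2\Big)^{1/2}\le\|\Z\|.
\]
The number $\|\Z\|_{(i)}$ is the maximum of $\|P\Z\|$ over mode-$i$ projectors of width at most $r_i$. It is also the maximum of $\ip{\Z}{\Z'}$ over unit tensors with $\rank(\Z'_{<i>})\le r_i$. Hence the dual norm $\|\cdot\|_{(i)}^*$ is not increased by mode projectors, and $\|\Z\|_{(i)}^*\le\|\Z\|$ if $\rank(\Z_{<i>})\le r_i$.

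Let $\mathbb W_s$ be the set of operators $W=\sum_iw_iP_i$, where $P_i$ is a mode-$i$ projector of width at most $sr_i$. They satisfy $0\preceq W\preceq I$ and $\|W^{1/2}\Z\|^2=\sum_iw_i\|P_i\Z\|^2$. Moreover, for any tensors $\Z_1,\dots,\Z_N$,
\begin{equation}\label{polar}
\sum_iw_iP_i\Z_i=W^{1/2}\Z\quad\text{for some $\Z$ with}\quad\|\Z\|^2\le\sum_iw_i\|\Z_i\|^2 .
\end{equation}
Indeed, the map $\Phi(\Z_1,\dots,\Z_N)=\sum_iw_iP_i\Z_i$ on the weighted product space has $\Phi\Phi^*=W$, and \eqref{polar} follows from its polar decomposition.

\section{Iterative hard thresholding with averaged truncations}

In this section, we recall the algorithm and introduce the constants used in its analysis. Let $\bm b=\A(\X^*)+\epsilon$, where $\X^*$ is an $\bm r$-rank tensor and $\epsilon$ is the noise.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 3.1} \ IHT for problem \eqref{mnra} \citep{zyh}\\
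\hline
\textbf{Input:} $\A$, $\bm b$, $\X^0$, $\bm r$, $w$, $\tau$\\
\qquad\textbf{for} $k=0,1,2,\dots$\\
\qquad\qquad $\Y^k=\X^k-\tau\A^*(\A(\X^k)-\bm b)$\\
\qquad\qquad $\X^{k+1}=\sum_{i=1}^Nw_iH_i(\Y^k)$\\
\qquad\textbf{end}\\
\hline
\end{tabular}
\end{center}

Write $H_i(\Y^k)=P_i^k\Y^k$ with a mode-$i$ projector of width at most $r_i$, and set
\[
W_k=\sum_iw_iP_i^k,\quad \Delta=I-\A^*\A,\quad K=I-\tau\A^*\A=(1-\tau)I+\tau\Delta,\quad \eta=|1-\tau| .
\]
With $\cE^k=\X^k-\X^*$, the iteration reads
\begin{equation}\label{iter}
\Y^k=\X^*+K\cE^k+\tau\A^*\epsilon,\qquad \X^{k+1}=W_k\Y^k .
\end{equation}
In the matrix case, $K$ is small on all relevant directions when $\tau=1$ and the RIC is small. Here it is not, because the RIC does not control $\ip{\Z}{\Delta\Z'}$ when $\Z$ and $\Z'$ have low rank in different modes. However, such directions are damped by the averaging. We therefore work with
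\[
\gamma_s=\max_{W\in\mathbb W_s}\|W^{1/2}KW^{1/2}\| .
\]

Two numbers will describe the two ends of the spectrum of $W^{1/2}KW^{1/2}$. The first is
\[
\lambda(\tau)=\min\Big\{\lambda\ge0:\ \tau\sum_i\frac{w_i}{w_i+\lambda}\le1\Big\}.
\]
It is continuous and nondecreasing in $\tau$, with $\lambda(\tau_*)=1$. The sum is at least $1/(1+\lambda)$, and it is at most $1/(\lambda\tau_*)$ for $0<\lambda\le1$. Together with \eqref{taustar}, this gives
\begin{equation}\label{lam}
1<\tau_*\le1+w_{\max}<2,\qquad \tau-1\le\lambda(\tau)\le\tau/\tau_*\quad(0<\tau\le\tau_*).
\end{equation}
For the second, let $q\in(0,\frac12]$ be the largest $w_S$ not exceeding $\frac12$, put
\[
\chi_s(t)=t^2-(1-\tau)t-(2\tau-1)s(1-s),
\]
and let $\mu(\tau)$ be the larger root of $\chi_q$. Since $\chi_q(q)=\tau q(2q-1)\le0<\chi_q(1)$, we have $q\le\mu(\tau)<1$. Define
\begin{equation}\label{rhostar}
\rho_*=\max\{1-\tau,\ \lambda(\tau),\ \mu(\tau)\}.
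\end{equation}
Then $\eta\le\rho_*<1$ for $0<\tau<\tau_*$.

\section{Convergence Results}

In this section, we prove estimates of the form
\begin{equation}\label{goal}
\|\X^{k+1}-\X^*\|\le C\big(\rho^k\|\Y^0-\X^*\|_w+\|\epsilon\|\big),\qquad k\ge0 .
\end{equation}
When we say that \eqref{goal} holds, we mean that it holds for every $\bm r$-rank tensor $\X^*$, every $\epsilon$ and every $\X^0$. We start with the assumptions on $\A$.

\begin{definition}
The constant $\delta_s$ is the least number such that $|\,\|\A\Z\|^2-\|\Z\|^2|\le\delta_s\|\Z\|^2$ whenever $\rank(\Z_{<i>})\le sr_i$ for at least one $i$. We say that $L\ge1$ is an \emph{upper bound of order $s$} if $\|\A\Z\|^2\le L\|\Z\|^2$ for these tensors.
\end{definition}

Thus $\|P\Delta P\|\le\delta_s$ for each mode-$i$ projector of width at most $sr_i$, and $\A W\A^*\preceq LI$ for $W\in\mathbb W_s$. One may always take $L=1+\delta_s$.

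\begin{definition}
The \emph{mixed constant} $\theta$ is the maximum of $|\ip{\Z'}{\Delta\Z}|$ over unit tensors $\Z,\Z'$ such that $\Z$ is a $2\bm r$-rank tensor and, for some $i$, both lie in the range of one mode-$i$ projector of width at most $2r_i$.
\end{definition}

Clearly $\theta\le\delta_2$. For every $i$, the definitions give
\begin{equation}\label{cross}
\|\Delta\Z\|_{(i)}\le\delta_2\|\Z\|_{(i)}^*\quad(\Z\in\mathbb T),\qquad
\|\Delta\Z\|_{(i)}\le\theta\|\Z\|\quad(\Z\text{ an $\bm r$-rank tensor}).
\end{equation}
For the first inequality, note that a unit tensor $\Z'$ with $\rank(\Z'_{<i>})\le r_i$ has $\|\Delta\Z'\|_{(i)}\le\delta_2$, and that $\ip{\Z'}{\Delta\Z}\le\|\Delta\Z'\|_{(i)}\|\Z\|_{(i)}^*$.

The first lemma bounds $\gamma_s$ without reference to the dimensions.

\begin{lemma}\label{spec}
Let $\tau>0$, $W=\sum_iw_iP_i\in\mathbb W_s$ and $B=W^{1/2}KW^{1/2}$, and let $L$ be an upper bound of order $s$.
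\begin{itemize}
\item[(a)] $B\succeq-\lambda(\tau L)I$.
\item[(b)] If $\delta_s<1$, then $B\preceq\big(1-(1-\delta_s)\min\{\tau,\frac1{2L}\}\big)I$.
\item[(c)] If $s=2$ and $\theta\le\frac12$, then $B\preceq\big(1-\frac1{16}\min\{\tau,w_{\min}/L\}\big)I$.
\item[(d)] For each $t_0>\max\{1-\tau,\mu(\tau)\}$ there is $\delta_0>0$, depending only on $\tau,w,t_0$, such that $\delta_s\le\delta_0$ implies $B\preceq t_0I$.
\end{itemize}
\end{lemma}

\begin{proof}
The $P_i$ commute, so $\mathbb T$ is the orthogonal sum of the subspaces $\mathbb T_S$ on which $P_i=I$ for $i\in S$ and $P_i=0$ for $i\notin S$. On $\mathbb T_S$ we have $W=w_SI$.

(a) Let $t>\lambda(\tau L)$. From $w_S/(w_S+t)\le\sum_{i\in S}w_i/(w_i+t)$ we obtain
\[
\tau\A W(W+tI)^{-1}\A^*\preceq\tau\sum_i\frac{w_i}{w_i+t}\A P_i\A^*\preceq I .
\]
So $\sqrt\tau\A W^{1/2}(W+tI)^{-1/2}$ has norm at most $1$. This means $\tau W^{1/2}\A^*\A W^{1/2}\preceq W+tI$, that is, $B\succeq-tI$.

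(b) It suffices to consider a unit tensor $\Z$ in the range of $W$. Put $\cU=W^{-1/2}\Z$, $\cD_i=P_i\cU$ and $\cD=\sum_iw_i\cD_i=W^{1/2}\Z$. Then $\sum_iw_i\|\cD_i\|^2=1$ and
\[
v:=1-\|\cD\|^2=\tfrac12\sum_{i,j}w_iw_j\|\cD_i-\cD_j\|^2 .
\]
In $\cD_i-\cD_j=P_i(I-P_j)\cU-P_j(I-P_i)\cU$, the two terms are orthogonal and lie in the ranges of $P_i$ and $P_j$. Hence $\|\A(\cD_i-\cD_j)\|^2\le2L\|\cD_i-\cD_j\|^2$, and
\[
\|\A\cD\|^2=\sum_iw_i\|\A\cD_i\|^2-\tfrac12\sum_{i,j}w_iw_j\|\A(\cD_i-\cD_j)\|^2\ge1-\delta_s-2Lv .
\]
With $t=\min\{\tau,\frac1{2L}\}$ we conclude that $\ip{\Z}{B\Z}\le1-v-t\|\A\cD\|^2\le1-t(1-\delta_s)$.

(c) For a unit tensor $\Z$, put $\Z_0=P_1\cdots P_N\Z$ and $\Z_1=\Z-\Z_0$. Since $\Z_0$ is a $2\bm r$-rank tensor,
\[
\|W^{1/2}\Z\|^2\le1-w_{\min}\|\Z_1\|^2,\qquad
\|\A W^{1/2}\Z\|\ge\|\Z_0\|/\sqrt2-\sqrt L\,\|\Z_1\| .
\]
If $\|\Z_1\|^2\ge1/(16L)$, the first inequality proves the claim. Otherwise the second gives $\|\A W^{1/2}\Z\|\ge\frac14$, so that $\ip{\Z}{B\Z}\le1-\tau/16$.

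(d) For a unit tensor $\Z$, write $W^{1/2}\Z=\sum_{S\ne\emptyset}x_S\cU_S$ with unit tensors $\cU_S\in\mathbb T_S$, and put $\bm a_S=\A\cU_S$. If $\mathbb T_S=\{0\}$, take $x_S=0$ and let $\bm a_S$ be a new unit vector orthogonal to all the others. Then
\[
\sum_S\frac{x_S^2}{w_S}\le1,\qquad
\ip{\Z}{B\Z}=\sum_Sx_S^2-\tau\|\bm z\|^2,\qquad \bm z:=\sum_Sx_S\bm a_S .
\]
Also $|\,\|\bm a_S\|^2-1|\le\delta_s$, and $|\ip{\bm a_S}{\bm a_T}|\le\delta_s$ if $S\ne T$ and $S\cap T\ne\emptyset$.

Suppose that (d) fails along a sequence of instances, of any sizes, with $\delta_s\to0$. The vectors $(x_S)$ and the Gram matrices of $(\bm a_S)$ are bounded and have the fixed size $2^N-1$. A subsequential limit yields numbers $x_S$ and unit vectors $\bm a_S$, orthogonal for distinct intersecting sets, with $\sum x_S^2/w_S\le1$ and $\sum x_S^2-\tau\|\bm z\|^2\ge t_0$. Fix $t$ with $\max\{1-\tau,\mu(\tau)\}<t<t_0$. We reach a contradiction by proving
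\begin{equation}\label{psi}
\Psi:=\sum_S\Big(\frac t{w_S}-1\Big)x_S^2+\tau\|\bm z\|^2\ge0 .
\end{equation}

In the rest of the proof, $S$ ranges over the sets with $w_S>\frac12$ and $T$ over the nonempty sets with $w_T\le\frac12$. Thus $w_T\le q<t$ and $1-w_S\le q$. Any two sets $S$ intersect, so the $\bm a_S$ are orthonormal. For real numbers $y_S$ and $u\in[0,q]$, put
\[
\bm y=\sum_Sy_S\bm a_S,\qquad \bm y_u=\sum_{S:\,1-w_S\ge u}y_S\bm a_S .
\]
If $w_T\ge u$, then $\ip{\bm y}{\bm a_T}=\ip{\bm y_u}{\bm a_T}$, because each $S$ with $1-w_S<u$ meets $T$. For each $i$, the vectors indexed by the sets containing $i$ are orthonormal. Averaging Bessel's inequality for these $N$ families with the weights $w_i$ gives
$\sum_Sw_S\ip{\bm y_u}{\bm a_S}^2+\sum_Tw_T\ip{\bm y_u}{\bm a_T}^2\le\|\bm y_u\|^2$. Therefore
\[
\sum_{T:\,w_T\ge u}w_T\ip{\bm y}{\bm a_T}^2\le\sum_{S:\,1-w_S\ge u}(1-w_S)y_S^2 .
\]
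Combining these inequalities by means of $\frac1{t-x}=\frac1t+\int_0^x\frac{du}{(t-u)^2}$, we obtain
\begin{equation}\label{layer}
\sum_T\frac{w_T}{t-w_T}\ip{\bm y}{\bm a_T}^2\le\sum_S\frac{1-w_S}{t-1+w_S}\,y_S^2 .
\end{equation}
Insert $\tau\|\bm z\|^2\ge2\ip{\bm y}{\bm z}-\|\bm y\|^2/\tau$ into $\Psi$, minimize over each $x_T$, and apply \eqref{layer}. The result is
\[
\Psi\ge\sum_S\Big[\Big(\frac t{w_S}-1\Big)x_S^2+2x_Sy_S-m_Sy_S^2\Big],\qquad
m_S=\frac1\tau+\frac{1-w_S}{t-1+w_S}>0 .
\]
The choice $y_S=x_S/m_S$ gives
\[
\Psi\ge\sum_S\frac{\chi_{w_S}(t)}{w_S\,\big(t-(1-\tau)(1-w_S)\big)}\,x_S^2 .
\]
The denominators are positive since $t>1-w_S$. The numerator $\chi_{w_S}(t)$ is affine in $w_S(1-w_S)\in[0,q(1-q)]$, and it is positive at both endpoints because $t>\max\{1-\tau,\mu(\tau)\}$. This proves \eqref{psi}.
\end{proof}

The second lemma concerns one truncation. Let $P_i^*$ be the mode-$i$ projector onto the column space of $\X^*_{<i>}$, let $Q_i^*=I-P_i^*$, and let $\varphi=(1+\sqrt5)/2$. Part (c) is a matrix form of the golden-ratio bound for hard thresholding of \citet{sl18} and \citet{zl20}.

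\begin{lemma}\label{thr}
Let $\Y=\X^*+\cU+\cV$ and $\cM=H_i(\Y)$. Then
\begin{itemize}
\item[(a)] $\|Q_j^*\cM\|\le\|Q_j^*\cU\|+\|\cV\|_{(i)}$ for every $j$;
\item[(b)] $\|\cM-\X^*\|\le\|\cU\|+\|Q_i^*\cU\|+3\|\cV\|_{(i)}$;
\item[(c)] $\|\cM-\X^*\|\le\varphi\|P(\Y-\X^*)\|$ for every mode-$i$ projector $P$ that fixes $\X^*$ and $\cM$.
\end{itemize}
\end{lemma}

\begin{proof}
Identify tensors with their mode-$i$ unfoldings and put $\Z=\cU+\cV$. We have $\cM=P'\Y=\Y R$, where $P'$ and $R$ are orthogonal projections of rank at most $r_i$. For $j\ne i$, $Q_j^*\cM=P'Q_j^*\cU+Q_j^*P'\cV$. Also $Q_i^*\cM=Q_i^*\cU R+Q_i^*\cV R$. This proves (a).

Let $\cN=P_i^*(\Y-\cM)$. Since $P_i^*\Y$ has rank at most $r_i$,
\[
\|Q_i^*\Y\|^2\ge\|\Y-\cM\|^2=\|\cN\|^2+\|Q_i^*\Y\|^2-\|Q_i^*\Y R\|^2 .
\]
Consequently
\begin{equation}\label{dec}
\cM-\X^*=P_i^*\Z+Q_i^*\Z R-\cN,\qquad \|\cN\|\le\|Q_i^*\cM\| .
\end{equation}
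The map $\Z\mapsto P_i^*\Z+Q_i^*\Z R$ is an orthogonal projection, and the image of $\cV$ has norm at most $2\|\cV\|_{(i)}$. With (a), this gives (b).

For (c), let $x=\|P_i^*\Z\|$ and $y=\|(P-P_i^*)\Z\|$, so that $x^2+y^2=\|P\Z\|^2$. The tensor $Q_i^*\Z R=Q_i^*\cM=(P-P_i^*)\Z R$ has norm at most $y$. By \eqref{dec}, $\|\cM-\X^*\|^2\le(x+y)^2+y^2\le\varphi^2(x^2+y^2)$.
\end{proof}

We can now prove the main theorem. It treats the noiseless and the noisy case together, and none of its constants depends on the $n_i$ or the $r_i$.

\begin{theorem}\label{main}
Let $0<\tau<\tau_*$ and $\sigma=\tau(\tau_*-\tau)$.
\begin{itemize}
\item[(i)] If $\delta_2\le(1-w_{\max})^2\sigma/2500$, then \eqref{goal} holds with $\rho=1-\sigma/16$ and a constant $C$ depending only on $\tau$, $\sigma$ and $w_{\max}$.
\item[(ii)] For every $\rho\in(\rho_*,1)$ there are $\delta_0>0$ and $C$, depending only on $\tau,w,\rho$, such that \eqref{goal} holds whenever $\delta_2\le\delta_0$.
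\item[(iii)] For every $L\in[1,\tau_*/\tau)$ there are $\theta_0>0$, $\rho<1$ and $C$, depending only on $\tau,w,L$, such that \eqref{goal} holds whenever $L$ is an upper bound of order $2$ and $\theta\le\theta_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $L$ be an upper bound of order $2$, let $\gamma\ge\gamma_2$, and suppose that $\max\{\gamma,\eta\}<\rho<1$. Put
\[
\Lambda=\frac\rho{\rho-\eta},\qquad
\Gamma=3\Lambda^2\Big(1+\frac{\tau L}{\rho-\gamma}\Big)+\frac1{\rho-\gamma}.
\]
We first show that the condition
\begin{equation}\label{gain}
\tau\,\Gamma\min\{2\delta_2,\Lambda\theta\}\le\rho/2
\end{equation}
implies, for all $m\ge0$,
\begin{equation}\label{bound}
\|\cE^{m+1}\|\le2\Gamma\Big(\rho^m\|\Y^0-\X^*\|_w+\frac{\tau\sqrt L\,\|\epsilon\|}{\sqrt{1-\rho^2}}\Big).
\end{equation}
The argument has the form of a small-gain argument in feedback theory \citep{zames}.

We split the error into a part generated from $\X^*$ by the projectors and a remainder. Set $\cC^{-1}=0$ and, for $k\ge0$,
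\[
\cC^k=W_k\big(\X^*+(1-\tau)\cC^{k-1}\big)-\X^*,\qquad
\cF^k=\Y^k-\X^*-(1-\tau)\cC^{k-1}.
\]
By \eqref{iter},
\begin{equation}\label{split}
\cE^{k+1}=\cC^k+W_k\cF^k,\qquad
\cF^{k+1}=KW_k\cF^k+\tau\Delta\cC^k+\tau\A^*\epsilon .
\end{equation}
Let $\cD_i^k=H_i(\Y^k)-\X^*$ and define
\[
d_k=\Big(\sum_iw_i\|\cD_i^k\|^2\Big)^{1/2}\ge\|\cE^{k+1}\|,\qquad
f_k=\|\cF^k\|_w,\qquad g_k=\|\Delta\cC^k\|_w .
\]
Let $u_0=\|\Y^0-\X^*\|_w$ and $u_k=\tau g_{k-1}+\tau\sqrt L\|\epsilon\|$ for $k\ge1$. All scalar sequences are zero at the index $-1$. Fix $m$, and for a nonnegative sequence $x$ put
\[
[x]=\Big(\sum_{k=0}^m\rho^{2(m-k)}x_k^2\Big)^{1/2}.
\]
The delayed sequence $(x_{k-1})$ has norm at most $[x]/\rho$. Hence, for $0\le a<\rho$,
\begin{equation}\label{filter}
x_k\le ax_{k-1}+y_k\ \ (k\ge0)\quad\Longrightarrow\quad[x]\le\frac{\rho}{\rho-a}[y].
\end{equation}
Three estimates are needed.

\begin{itemize}
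\item[(a)] (\textbf{Estimate of the remainder $\cF^k$.})
Let $G$ be $K$ or $\Delta$. For each $i$, choose a mode-$i$ projector $P_i$ of width at most $2r_i$ whose range contains that of $P_i^k$ and that of a projector attaining $\|GW_k\cF^k\|_{(i)}$. Put $W=\sum_iw_iP_i$. By \eqref{polar} with $\Z_i=P_i^k\cF^k$,
\[
\|GW_k\cF^k\|_w\le\|W^{1/2}GW_k\cF^k\|\le\|W^{1/2}GW^{1/2}\|\,f_k .
\]
For $G=K$ the last operator norm is at most $\gamma$. For $G=\Delta$ it is at most $L$, since $-LI\preceq W^{1/2}\Delta W^{1/2}\preceq I$. Also $\|\A^*\epsilon\|_w\le\sqrt L\|\epsilon\|$. So \eqref{split} gives $f_k\le\gamma f_{k-1}+u_k$, and
\begin{equation}\label{estf}
[f]\le\frac\rho{\rho-\gamma}[u].
\end{equation}

\item[(b)] (\textbf{Estimate of the errors $\cD_i^k$.})
Write $\Y^k=\X^*+\cU^k+\cV^k$, with $\cU^0=0$ and $\cU^k=(1-\tau)\cE^k$ for $k\ge1$. For $k\ge1$,
\[
\cV^k=\tau\Delta\cC^{k-1}+\tau\Delta W_{k-1}\cF^{k-1}+\tau\A^*\epsilon .
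\]
By (a), $v_k:=\|\cV^k\|_w\le u_k+\tau Lf_{k-1}$ for all $k\ge0$. Put $h_k=\max_j\|Q_j^*\cE^{k+1}\|$. Averaging Lemma~\ref{thr}(a) and (b) over $i$, we get
\[
h_k\le\eta h_{k-1}+v_k,\qquad d_k\le\eta d_{k-1}+\eta h_{k-1}+3v_k .
\]
Now \eqref{filter} and $\eta\Lambda/\rho=\Lambda-1$ give $[h]\le\Lambda[v]$ and $[d]\le\Lambda(\Lambda+2)[v]\le3\Lambda^2[v]$. With \eqref{estf},
\begin{equation}\label{estd}
[d]+[f]\le\Gamma[u].
\end{equation}

\item[(c)] (\textbf{Estimate of the feedback $\Delta\cC^k$.})
Fix a mode $j$. Since $Q_j^*$ annihilates $\X^*$ and commutes with $P_i^k$ for $i\ne j$,
\[
Q_j^*\cC^k=(1-\tau)\sum_{i\ne j}w_iP_i^kQ_j^*\cC^{k-1}+w_jQ_j^*P_j^k(\Y^k-\cF^k).
\]
The tensor $Q_j^*P_j^k(\Y^k-\cF^k)=Q_j^*(\cD_j^k-P_j^k\cF^k)$ has mode-$j$ rank at most $r_j$ and norm at most $z_{j,k}:=\|\cD_j^k\|+\|\cF^k\|_{(j)}$. Thus $a_{j,k}:=\|Q_j^*\cC^k\|_{(j)}^*$ satisfies
\[
a_{j,k}\le\eta(1-w_j)a_{j,k-1}+w_jz_{j,k}.
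\]
As $\eta<\rho$, we obtain $[a_j]\le(1-w_j)[a_j]+w_j[z_j]$, that is, $[a_j]\le[z_j]$. By \eqref{split} we also have $\|P_j^*\cC^k\|_{(j)}^*\le\|\cC^k\|\le d_k+f_k$. So \eqref{cross} gives $\|\Delta\cC^k\|_{(j)}\le\delta_2(d_k+f_k+a_{j,k})$. By Minkowski's inequality,
\begin{equation}\label{estg1}
[g]\le\delta_2\Big([d]+[f]+\big(\textstyle\sum_jw_j[z_j]^2\big)^{1/2}\Big)\le2\delta_2([d]+[f]).
\end{equation}
For a second estimate, unroll the definition of $\cC^k$:
\[
\cC^k=-\sum_{l=0}^k(1-\tau)^{k-l}\sum_iw_i\,W_k\cdots W_{l+1}(I-P_i^l)\X^* .
\]
Here $(I-P_i^l)\X^*=-(I-P_i^l)\cD_i^l$ is an $\bm r$-rank tensor of norm at most $\|\cD_i^l\|$. The operator $W_k\cdots W_{l+1}$ is a convex combination of products of mode projectors, and each product preserves both properties. So \eqref{cross} gives $g_k\le\theta\sum_{l\le k}\eta^{k-l}d_l$, and by \eqref{filter},
\begin{equation}\label{estg2}
[g]\le\Lambda\theta[d].
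\end{equation}
\end{itemize}

By \eqref{estd}--\eqref{estg2} and \eqref{gain}, $\tau[g]/\rho\le[u]/2$. On the other hand,
\[
[u]\le\rho^mu_0+\frac\tau\rho[g]+\frac{\tau\sqrt L\,\|\epsilon\|}{\sqrt{1-\rho^2}} .
\]
Since $\|\cE^{m+1}\|\le[d]\le\Gamma[u]$, this proves \eqref{bound}. It remains to verify \eqref{gain} in the three cases.

\emph{Case (i).} Take $L=1+\delta_2$ and $\beta=1-w_{\max}$. We have $\sigma\le1-\eta^2\le\min\{1,2\tau,2(1-\eta)\}$ and $\delta_2\le\sigma/8$. Hence $L\le\frac98$ and $\tau L\le\tau+(\tau_*-\tau)/2$. By \eqref{lam}, $\lambda(\tau L)\le1-\sigma/(2\tau\tau_*)\le1-\sigma/8$. Also $(1-\delta_2)\min\{\tau,\frac1{2L}\}\ge\frac78\cdot\frac49\sigma\ge\sigma/8$. By Lemma~\ref{spec}(a) and (b) we may take $\gamma=1-\sigma/8$. For $\rho=1-\sigma/16$,
\[
\rho-\eta\ge\tfrac78(1-\eta)=\tfrac78\min\{\tau,2-\tau\}\ge\tfrac7{16}\tau\beta,
\]
where we used $2-\tau\ge\beta$. Therefore $\Lambda\le3/(\tau\beta)$ and $1+\tau L/(\rho-\gamma)\le20\tau/\sigma$, so that $\tau\Gamma\le572/(\beta^2\sigma)$. It follows that $2\delta_2\tau\Gamma\le\frac{1144}{2500}<\frac{15}{32}\le\rho/2$.

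\emph{Case (ii).} Put $\gamma=(\rho+\rho_*)/2$. Lemma~\ref{spec}(a) with the upper bound $1+\delta_2$, Lemma~\ref{spec}(d) and the continuity of $\lambda$ show that $\gamma_2\le\gamma$ when $\delta_2$ is small in terms of $\tau,w,\rho$. With $L=2$, the number $\Gamma$ depends only on $\tau,w,\rho$, so \eqref{gain} holds for small $\delta_2$.

\emph{Case (iii).} For $\theta\le\frac12$, Lemma~\ref{spec}(a) and (c) give a bound $\gamma<1$ depending only on $\tau,w,L$. Take $\rho=(1+\max\{\gamma,\eta\})/2$. Then \eqref{gain} holds for small $\theta$.
\end{proof}

\noindent\textbf{Remark:} For the usual start $\X^0=0$, \eqref{cross} gives $\|\Y^0-\X^*\|_w\le(\eta+\tau\theta)\|\X^*\|+\tau\sqrt L\|\epsilon\|$. No lower bound on the singular values of $\X^*$ is used, and the $r_i$ may overestimate its ranks.
\medskip

We have not optimized the constant in Theorem~\ref{main}(i). For a suitable step-size, a short argument gives a much better one in terms of $\delta_3$. Note that the bound on $\delta_3$ in \eqref{old} is at most $\frac18$ for every $J\ge2$.

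\begin{theorem}\label{explicit}
Let $\tau=\frac12$ and $\delta_3\le\frac18$. Then, for all weights, every $\bm r$-rank tensor $\X^*$ and every $\X^0$,
\[
\|\X^{k+1}-\X^*\|\le3\,(0.99)^k\|\Y^0-\X^*\|_w+86\|\epsilon\| .
\]
\end{theorem}

\begin{proof}
Keep the notation $\cD_i^k$, $d_k$, and take $L=\frac98$. Lemma~\ref{spec}(a), (b) and \eqref{lam} give $\gamma_3\le\max\{\frac9{16},\frac{11}{18}\}=\frac{11}{18}$. For $k\ge1$, let $P_i$ be a mode-$i$ projector of width at most $3r_i$ that fixes $\X^*$, $H_i(\Y^{k-1})$ and $H_i(\Y^k)$, and put $W=\sum_iw_iP_i$. Then $\cE^k=\sum_iw_iP_i\cD_i^{k-1}$. By Lemma~\ref{thr}(c), \eqref{iter} and \eqref{polar},
\[
d_k\le\varphi\|W^{1/2}(K\cE^k+\tau\A^*\epsilon)\|
\le\varphi\gamma_3d_{k-1}+\varphi\tau\sqrt L\|\epsilon\|\le0.99\,d_{k-1}+0.86\|\epsilon\| .
\]
Lemma~\ref{thr}(b) with $\cU=0$ gives $d_0\le3\|\Y^0-\X^*\|_w$, and the result follows by iteration.
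\end{proof}

\section{Implementation Details}\label{sec:impl}

\noindent\emph{Choosing the step-size.} For equal weights, $\tau_*=1+\frac1N$ and $\lambda(\tau)=\max\{0,\tau-\frac1N\}$. If $N$ is even, then $q=\mu(\tau)=\frac12$ and
\[
\rho_*=\max\{1-\tau,\ \tfrac12,\ \tau-\tfrac1N\}.
\]
If $N$ is odd, then $\chi_q(\frac12)=(2\tau-1)(\frac12-q)^2$ shows that $\rho_*<\frac12$ for $\frac12<\tau<\frac12+\frac1N$. For these steps, Theorem~\ref{main}(ii) gives the rate $\frac12$ under a dimension-free condition. An example is $N=3$ and $\tau=\frac45$, where $\rho_*<0.479$. The step $\tau=1$ gives only $\rho_*=1-\frac1N$.

\medskip
\noindent\emph{Number of measurements.} Suppose first that \eqref{old} holds with $\sqrt J$ in place of $\lceil\log_2J\rceil$. Then every standard basis tensor $\Z$ has $\|\Delta\Z\|\le\sqrt J\|\Delta\Z\|_{(1)}\le\sqrt J\delta_2\le\frac14$. Summing the squares gives $\dim\ker\A\le\operatorname{tr}\Delta^2\le\frac1{16}\prod_in_i$, so almost no compression is allowed.

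Now let $n_i=n$ and $r_i=r\le n$, and let $\A$ have independent $N(0,1/p)$ entries. By \citet[Theorem 2.3]{cp11}, such a map on $m_1\times m_2$ matrices has RIC at most $\frac18$ at rank $3r$, with probability at least $1-C_1e^{-c_1p}$, if $p\ge C_2r\max\{m_1,m_2\}$. The constants are absolute. Hence Theorem~\ref{explicit} applies with probability at least $1-NC_1e^{-c_1p}$ when $p\ge C_2rn^{N-1}$. No choice of operator lowers this order.

\begin{proposition}\label{count}
Let $n_i=n$ and $r_i=r\le n$. If \eqref{goal} holds with some $C$ and some $\rho<1$, then $p\ge\frac{1-\rho}{1+\rho}\,rn^{N-1}$.
\end{proposition}

\begin{proof}
Take $\epsilon=0$ and let all unfoldings of $\X^*$ have rank exactly $r$. Near $\X^*$, the map $H_i$ is the nearest-point projection onto a smooth manifold. Its derivative at $\X^*$ is the orthogonal projection $\Theta_i$ onto the tangent space, and $\Theta_i\succeq P_i^*$. Put $\Theta=\sum_iw_i\Theta_i$. The derivative of $\X^0\mapsto\X^k$ at $\X^*$ is $(\Theta K)^k$, whose norm is $O(\rho^k)$ by \eqref{goal}. So the spectrum of $\Theta K$, which is that of $\Theta^{1/2}K\Theta^{1/2}$, lies in $[-\rho,\rho]$.

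It follows that $\tau\A\Theta\A^*\preceq(1+\rho)I$, and that $\tau\|\A\Z\|^2\ge1-\rho$ for every unit tensor fixed by all the $P_i^*$. Every standard basis tensor has this property for a suitable $\X^*$, obtained from $\sum_{a\le r}\bm e_a^{\otimes N}$ by permuting the indices in each mode. Finally take $\X^*=\sum_{a\le r}\bm e_a^{\otimes N}$. Then $W=\sum_iw_iP_i^*\preceq\Theta$ is diagonal in the standard basis with trace $rn^{N-1}$, and
$(1-\rho)rn^{N-1}\le\tau\operatorname{tr}(\A W\A^*)\le(1+\rho)p$.
\end{proof}

\section{Worst-Case Examples}

In this section, we compute several trajectories of Algorithm 3.1 exactly. Throughout, $\epsilon=0$. The iteration then depends only on $\A^*\A$, so we specify $\A$ by the nonnegative quadratic form $\|\A\Z\|^2$. The standard basis vectors are indexed as $\bm e_0,\bm e_1,\dots$.

The first three examples use $n_i=n+1$, $r_i=1$ and the orthonormal tensors
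\[
\X^*=\bm e_0^{\otimes N},\qquad
\cV_i=\frac1{\sqrt n}\sum_{a=1}^n\bm e_a^{\otimes(i-1)}\otimes\bm e_0\otimes\bm e_a^{\otimes(N-i)}\quad(1\le i\le N).
\]
Write $z_i=\ip{\Z}{\cV_i}$. For $j\ne i$, the mode-$j$ unfolding of $\cV_i$ has spectral norm $n^{-1/2}$. Hence
\begin{equation}\label{flat}
|z_i|\le\sqrt{s/n}\,\|\Z\|\quad\text{if }\rank(\Z_{<j>})\le s\text{ for some }j\ne i .
\end{equation}
Since $N\ge3$, the rows of the mode-$i$ unfolding of $t\X^*+\sum_jy_j\cV_j$ have disjoint supports. Row $0$ has squared norm $t^2+y_i^2$, and every other row has squared norm $\sum_{j\ne i}y_j^2/n$. Therefore
\begin{equation}\label{pick}
H_i\Big(t\X^*+\sum_jy_j\cV_j\Big)=t\X^*+y_i\cV_i
\quad\text{if }ny_i^2>\sum_{j\ne i}y_j^2\text{ or all }y_j=0 .
\end{equation}

\begin{example}[the rate $\lambda$]\label{ex1}
Let $\|\A\Z\|^2=\|\Z\|^2-\sum_iz_i^2+(\sum_iz_i)^2$. By \eqref{flat}, $\delta_3\le N^2\sqrt{3/n}$. Suppose that $\lambda=\lambda(\tau)>0$, and put $\cE=\sum_i\frac{w_i}{w_i+\lambda}\cV_i$. Then $\tau\A^*\A\cE=\sum_i\cV_i$, so $K\cE=-\sum_i\frac\lambda{w_i+\lambda}\cV_i$. For large $n$, \eqref{pick} applies to $\X^*+cK\cE$ for all real $c$ and all $i$. Starting from $\X^0=\X^*+\cE$, we obtain
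\[
\X^k=\X^*+(-\lambda)^k\cE .
\]
\end{example}

\begin{example}[failure under \eqref{old} from the zero start]\label{ex2}
Take equal weights, $\tau>\frac1N$, $n\ge N$, $\alpha=n^{-1/2}$ and
\[
\|\A\Z\|^2=\|\Z\|^2-\sum_iz_i^2+\Big(\alpha\ip{\Z}{\X^*}+\sum_iz_i\Big)^2 .
\]
Again $\delta_3=O(n^{-1/2})$ for fixed $N$, while $J=n+1$. So for each $\tau\in(\frac34,\frac54)$, condition \eqref{old} holds when $n$ is large. Start from $\X^0=0$. By \eqref{pick} and induction, $\cE^k=t_k\X^*+\frac{s_k}N\sum_i\cV_i$, where
\[
\begin{pmatrix}t_{k+1}\\ s_{k+1}\end{pmatrix}
=\begin{pmatrix}1-\tau-\tau\alpha^2&-\tau\alpha\\-\tau\alpha&\frac1N-\tau\end{pmatrix}
\begin{pmatrix}t_k\\ s_k\end{pmatrix},\qquad
\begin{pmatrix}t_0\\ s_0\end{pmatrix}=\begin{pmatrix}-1\\0\end{pmatrix}.
\]
The matrix is symmetric and not diagonal. Its smallest eigenvalue is therefore below $\frac1N-\tau$, and no eigenvector is orthogonal to the initial vector. Thus $\|\cE^k\|\ge c\,(\tau-\frac1N)^k$ for some $c>0$. For $N=3$ and $\tau=1$ this is $c(\frac23)^k$, which contradicts Theorem 4.1 of \citet{zyh}. For $N\ge5$ and $1+\frac1N<\tau<\frac54$, the iterates are unbounded.
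\end{example}

\begin{example}[no single unfolding suffices]\label{ex3}
Let $\|\A\Z\|^2=\|\Z\|^2-\sum_iz_i^2$. Then $L=1$ is an upper bound, and $\theta\le\sqrt{2N/n}$ by \eqref{flat} and the Cauchy--Schwarz inequality. For $0<\tau<\tau_*$ and large $n$, Theorem~\ref{main}(iii) shows that Algorithm 3.1 recovers every $\bm r$-rank tensor. Yet for each $i$, the tensor $\X^*+\cV_i$ has mode-$i$ rank one and the same measurements as $\X^*$. So $\delta_2=1$, and none of the $N$ matrix recovery problems has a unique solution.
\end{example}

\begin{example}[the rate $\mu$]\label{ex4}
Partition the modes into $S$ and $T$ with $\{w_S,w_T\}=\{q,1-q\}$ and $|S|\ge2$. Take $n_i=n^2+n+1$ and $\X^*=0$, with $r_i=n$ for $i\in S$ and $r_i=1$ for $i\in T$. Put
\[
\cU=\frac1{\sqrt n}\sum_{a=1}^n\bm e_a^{\otimes N},\qquad
\cV=\frac1n\sum_{a=n+1}^{n+n^2}\bm e_a^{\otimes S}\otimes\bm e_0^{\otimes T},\qquad
\|\A\Z\|^2=\|\Z\|^2-2\ip{\Z}{\cU}\ip{\Z}{\cV}.
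\]
A unit tensor of mode-$i$ rank at most $3r_i$ has $|\ip{\Z}{\cV}|\le\sqrt{3/n}$ if $i\in S$, and $|\ip{\Z}{\cU}|\le\sqrt{3/n}$ if $i\in T$. Hence $\delta_3\le2\sqrt{3/n}$.

Every unfolding of $y\cU+y'\cV$ has orthogonal rows. If $n^{-1/2}<|y/y'|<n^{1/2}$, comparing their norms shows that $H_i$ returns $y\cU$ for $i\in S$ and $y'\cV$ for $i\in T$. In that case, one iteration acts on the coordinates of $x\cU+x'\cV$ by
\[
\begin{pmatrix}w_S&0\\0&w_T\end{pmatrix}\begin{pmatrix}1-\tau&\tau\\ \tau&1-\tau\end{pmatrix},
\]
whose characteristic polynomial is $\chi_q$. An eigenvector $(x,x')$ for $\mu=\mu(\tau)>0$ has nonzero coordinates, and its gradient step is $(y,y')=\mu(x/w_S,x'/w_T)$. The condition on $y/y'$ thus holds for large $n$, and $\X^k=\mu^k\X^0$ for $\X^0=x\cU+x'\cV$.
\end{example}

\begin{example}[a false fixed point]\label{ex5}
Let $0<\tau<1$, $r_i=1$, $\X^*=\bm e_0^{\otimes N}$, $\cU=\bm e_1^{\otimes N}$ and $\|\A\Z\|^2=\|\Z\|^2+2\tau\ip{\Z}{\X^*}\ip{\Z}{\cU}$. Then $\delta_3\le\tau$. From $\X^0=\tau\cU$ we get $\Y^0=\tau\cU+\tau(1-\tau^2)\X^*$. Every $H_i$ returns $\tau\cU$, so $\X^k=\X^0$ for all $k$.
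\end{example}

These examples show that Theorem~\ref{main} is optimal in the step-size, in the order of the RIC and in the rate, even if $\delta_2$ is replaced by $\delta_3$.

\begin{theorem}\label{sharp}
Fix $N\ge3$, positive weights, $\tau>0$ and $\delta>0$.
\begin{itemize}
\item[(i)] There is a noiseless instance with $\delta_3\le\delta$ and $\X^0\ne\X^*$ for which $\|\X^k-\X^*\|=\rho_*^k\|\X^0-\X^*\|$ for all $k$.
\item[(ii)] If $\tau\ge\tau_*$, or if $\tau<\tau_*$ and $\delta>4\tau(\tau_*-\tau)$, then there is a noiseless instance with $\delta_3\le\delta$ for which $\X^k$ does not converge to $\X^*$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $\rho_*=\lambda(\tau)$ or $\rho_*=\mu(\tau)$, use Example~\ref{ex1} or Example~\ref{ex4} with large $n$. If $\rho_*=1-\tau$, take $\A^*\A=I$, $\X^*\ne0$ and $\X^0=0$. Then $\cE^k=-(1-\tau)^k\X^*$.

(ii) If $\tau\ge\tau_*$, then $\rho_*\ge1$ and (i) applies. If $\tau\le\frac12$, then $\tau\le2\tau(\tau_*-\tau)<\delta$ and Example~\ref{ex5} applies. If $\frac12<\tau<\tau_*$, multiply the quadratic form of Example~\ref{ex1} by $\tau_*/\tau$. The iteration becomes that of Example~\ref{ex1} with step $\tau_*$, which has an orbit of period two. As $n\to\infty$, $\delta_3$ tends to $(\tau_*-\tau)/\tau\le4\tau(\tau_*-\tau)<\delta$.
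\end{proof}

\section{Conclusions}

In this paper, we gave a convergence theory for IHT with averaged truncations that does not depend on the dimensions or the ranks. The main findings are as follows.
\begin{itemize}
\item Some positive bound on the RIC guarantees global convergence if and only if $0<\tau<\tau_*$. The supremum of such bounds lies between $(1-w_{\max})^2\tau(\tau_*-\tau)/2500$ and $4\tau(\tau_*-\tau)$.
\item As the RIC tends to zero, the worst-case rate over all sizes and ranks tends to the number $\rho_*$ in \eqref{rhostar}.
\item The algorithm can succeed when every one of its $N$ matrix subproblems is ill-posed.
\item For a fixed rate $\rho\in[0.99,1)$, order $rn^{N-1}$ measurements are necessary and sufficient.
\end{itemize}
The best constant in the RIC condition remains open. Entry sampling does not satisfy our hypotheses, so the behaviour of the algorithm in tensor completion also needs a separate analysis.

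\end{document}
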